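\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defin}{Definition}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\KL}{KL}
\newcommand{\+}[1]{\mathbf{#1}}
\newcommand{\sG}{\mathcal{G}}
\newcommand{\sM}{\mathcal{M}}
\newcommand{\cond}{\,\vert\,}

\title{Generic Full Law Identifiability with Categorical Variables\\ Is Not Determined by the Latent Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rank conditions on categorical variables can make the full law of a missing data model identifiable despite colluders. It has been suggested that such results might extend to colluding paths in acyclic directed mixed graphs (ADMGs). We show that no such extension can be both necessary and sufficient. For every $n\ge3$, we construct two hidden variable DAGs with the same categorical variables, the same latent projection and no self-censoring edges. They differ by one confounder with $n$ children. In the first DAG, every positive full law that satisfies certain generic rank conditions is identifiable. An open set of these same laws is non-identifiable in the second. Identification in the first DAG rests on a strict form of Finner's inequality and cannot be achieved by a rational functional. The model of the second DAG contains every hidden variable model with this projection, and its identifiable laws cannot be characterized by finitely many rank conditions and conditional independence statements.
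\end{abstract}

\section{Introduction}\label{sec:intro}

When data are missing not at random, what can be learned from them depends on what is assumed about the causes of missingness. Graphical missing data models state these assumptions as a directed acyclic graph (DAG) over the variables and their response indicators \citep{mohan2013}. A basic question is whether the joint distribution of these, the \emph{full law}, is determined by the distribution of the observed data.

When some causes are unmeasured, the DAG is usually replaced by its latent projection, an acyclic directed mixed graph (ADMG). The projection records which pairs of variables are confounded, but not whether several pairs share the same confounder. For non-parametric identification of the full law, this is enough. Building on \citet{bhattacharya2020}, \citet{nabi2020} showed that the obstructions are self-censoring edges and colluders in DAGs, and colluding paths in ADMGs. Recent work on non-identifiability also defines the problem in terms of the ADMG \citep{karvanen2026}.

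These obstructions can sometimes be overcome. \citet{li2023} use completeness to handle self-censoring. \citet{tikka2024} treat colluders with categorical variables. Their criterion combines conditional independence statements with full-rank conditions, and their identifying functional is obtained from linear equations. They apply the method to some ADMGs and leave open its extension to colluding paths. A complete extension of the same kind would have three features: it would be stated for the ADMG, its conditions would be rank conditions and independence statements, and its functional would be rational in the observed probabilities.

Hidden variable DAGs with the same projection have the same equality constraints \citep{evans2018} but may have different inequality constraints \citep{fritz2012,steudel2015,evans2016}. See \citet{sachs2026} for recent work on deriving such constraints. Inequalities are normally used for testing and for bounds. We know of no earlier example in which they make the difference between generic point identification and its failure for two DAGs with the same projection. The closest result on the form of functionals is due to \citet{kivva2026}, who give an identifiable query, with marginal distributions as inputs, that has no everywhere defined rational formula.

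In this paper, we show with one family of graphs that each of the three features can fail. For every $n\ge3$, we construct an ADMG with categorical variables and no self-censoring edges, in which $n$ binary variables are pairwise confounded. If no single confounder affects all $n$ of them, then every positive full law that satisfies explicit generic rank conditions is identifiable. For one such DAG, adding the common confounder leaves the ADMG unchanged but makes an open set of these laws non-identifiable. As $n$ is arbitrary, it would not help to refine the projection by recording common confounders of triples, or of sets of any bounded size. The graphs are meant as counterexamples, and some of their variables have very many categories.

We fix the terminology in Section~\ref{sec:notation}. Section~\ref{sec:core} establishes the phenomenon in a small problem where the inputs are conditional distributions. Section~\ref{sec:paths} embeds this problem in a missing data model and proves the main result, Theorem~\ref{thm:main}. A numerical example follows in Section~\ref{sec:example}, and Section~\ref{sec:conclusion} discusses the consequences.

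\section{Notation and Definitions}\label{sec:notation}

Sets of variables and their values are written in bold, and $\val(\+V)$ is the state space of $\+V$. A missing data model has fully observed variables $\+O$, partially observed variables $\+X$, and a binary response indicator $R_V$ for each $V\in\+X$. The value of $V$ is seen exactly when $R_V=1$. We leave out the observed proxies, so $V$ always denotes the true variable, often written $V^{(1)}$. The \emph{full law} is $p(\+O,\+X,\+R)$, the \emph{target law} is $p(\+O,\+X)$, and the \emph{observed data law} is the joint distribution of $\+O$, $\+R$ and the values that are seen. All members of $\+O\cup\+X$ have fixed finite numbers of categories. A distribution is \emph{positive} if all of its cell probabilities are positive. The conditional distribution of a variable given its parents is called its \emph{table}.

A \emph{hidden variable DAG} $\sG$ has additional vertices that are never observed and whose state spaces are unrestricted. We take them to have no parents, which loses no generality \citep{evans2016}. The \emph{latent projection} of $\sG$ removes them and joins two vertices by a bidirected edge whenever they have a common hidden parent. A \emph{self-censoring edge} is an edge $V\to R_V$, and a \emph{colluding path} is a path between $V$ and $R_V$ on which every intermediate vertex is a collider.

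\begin{defin}[Identifiable law]
The model $\sM(\sG)$ is the set of positive full laws that are margins of distributions factorizing according to $\sG$. A law $p\in\sM(\sG)$ is identifiable in $\sG$ if no other member of $\sM(\sG)$ has the same observed data law.
\end{defin}

Rank conditions will be imposed on $p$ only. The competing laws range over all of $\sM(\sG)$.

\section{Identification from Conditional Distributions}\label{sec:core}

Throughout the paper, $n\ge3$ and $k=n-1$. Let $\+A=(A_1,\dots,A_n)$ be binary variables, and give each $A_i$ binary children $C_{i1},\dots,C_{ik}$. We write $\+B$ for the set of all these variables, and put $\+C_{i\cdot}=(C_{i1},\dots,C_{ik})$ and $\+C_{\cdot l}=(C_{1l},\dots,C_{nl})$.

\begin{defin}[Core law]
A core law is a positive distribution of $\+B$ of the form $p(\+a)\prod_{i,l}p(c_{il}\cond a_i)$. Its inputs are the $2n-1$ conditional distributions
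\begin{equation}\label{eq:inputs}
p(\+A\cond\+C_{\cdot l}),\quad l=1,\dots,k,\qquad\qquad p(A_i\cond\+C_{i\cdot}),\quad i=1,\dots,n.
\end{equation}
\end{defin}

The inputs are chosen so that the unknown tables of the children can be eliminated.

\begin{lem}\label{lem:invariant}
If two core laws $p$ and $q$ have the same inputs, then, as functions of $\+a$,
\begin{equation}\label{eq:invariant}
\frac{q(\+a)^k}{\prod_i q(a_i)}\ \propto\ \frac{p(\+a)^k}{\prod_i p(a_i)}.
\end{equation}
If in addition $q(\+A)=p(\+A)$ and every matrix $[p(c_{il}\cond a_i)]$ is invertible, then $q=p$.
\end{lem}
\begin{proof}
Equality of the inputs means that the ratios $q(\+a,\+c_{\cdot l})/p(\+a,\+c_{\cdot l})$ and $q(a_i,\+c_{i\cdot})/p(a_i,\+c_{i\cdot})$ do not depend on $\+a$. Put $r_{il}(a_i)=p(C_{il}=0\cond a_i)/q(C_{il}=0\cond a_i)$. Setting all children to zero gives
\[
\frac{q(\+a)}{p(\+a)}\propto\prod_{i=1}^n r_{il}(a_i)\quad\text{for each }l,
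\qquad
\frac{q(a_i)}{p(a_i)}\propto\prod_{l=1}^k r_{il}(a_i)\quad\text{for each }i.
\]
Multiplying the first relation over $l$ and the second over $i$ yields \eqref{eq:invariant}.

If $q(\+A)=p(\+A)$, then $\prod_i q(c_{il}\cond a_i)/p(c_{il}\cond a_i)$ does not depend on $\+a$. Hence each factor is a function $\sigma_{il}(c_{il})$ alone. Since $\sum_c p(C_{il}=c\cond a_i)\sigma_{il}(c)=1$ for both values of $a_i$, invertibility gives $\sigma_{il}=1$.
\end{proof}

\subsection{Identifiable Model without a Common Confounder}

We call a distribution of $\+A$ \emph{$k$-local} if it can be generated from independent variables $\+U=(U_1,\dots,U_n)$ in such a way that the $A_i$ are conditionally independent given $\+U$ and the conditional distribution of $A_i$ depends only on $\+U_{-i}=\+U\setminus U_i$.

The non-strict version of the next lemma is known. It is the entropy form of the inequality of \citet{finner1992}, and it follows from the inequality of \citet{han1978} by the argument of \citet{gavinsky2015}. We need the fact that positivity makes it strict.

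\begin{lem}\label{lem:finner}
Let $p$ and $q$ be distinct positive distributions of $\+A$. If $p$ is $k$-local, then
\[
\sum_{i=1}^n\KL\bigl(q(A_i)\,\Vert\,p(A_i)\bigr)<k\,\KL\bigl(q(\+A)\,\Vert\,p(\+A)\bigr).
\]
\end{lem}
\begin{proof}
Let $P$ be the joint law of $(\+U,\+A)$ that generates $p$, and let $Q$ have density $q(\+A)/p(\+A)$ with respect to $P$. For a subvector $\+V$, let $\delta(\+V)$ be the Kullback--Leibler divergence of its $Q$-law from its $P$-law, and put $\delta(\+V\cond\+V_1)=\delta(\+V,\+V_1)-\delta(\+V_1)$. All marginal densities lie between two positive constants, so these numbers are finite. Also $\delta(\+U,\+A)=\delta(\+A)$. We use two standard facts.
\begin{enumerate}
\item[(i)] $\delta(\+V\cond\+V_1)\ge0$, with equality only if the density of $(\+V,\+V_1)$ equals that of $\+V_1$ almost surely.
\item[(ii)] If $\+V$ and $\+V_2$ are independent given $\+V_1$ under $P$, then $\delta(\+V\cond\+V_1,\+V_2)-\delta(\+V\cond\+V_1)$ is their conditional mutual information under $Q$, and is thus nonnegative.
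\end{enumerate}
By (ii), $\delta(\+U)-\delta(\+U_{-i})\ge\delta(U_i\cond U_1,\dots,U_{i-1})$. Summing over $i$ gives Han's inequality
\begin{equation}\label{eq:han}
\sum_i\delta(\+U_{-i})\le k\,\delta(\+U).
\end{equation}
Again by (ii), $\delta(\+A\cond\+U)=\sum_i\delta(A_i\cond A_1,\dots,A_{i-1},\+U)\ge\sum_i\delta(A_i\cond\+U_{-i})$. Therefore
\[
\sum_i\delta(A_i)\le\sum_i\delta(A_i,\+U_{-i})\le k\,\delta(\+U)+\delta(\+A\cond\+U)\le k\,\delta(\+A).
\]

Suppose that equality holds throughout. Since $k\ge2$, we have $\delta(\+A\cond\+U)=0$, and hence $\delta(A_i)=\delta(A_i,\+U_{-i})=\delta(\+U_{-i})$ for each $i$. Equality in \eqref{eq:han} makes $U_1$ independent of $\+U_{-1}$ under $Q$. Any index could have been placed first, so the $U_j$ are mutually independent under $Q$. Let $g_j$ be the density of $U_j$, and let $\rho_i(a_i)=q(a_i)/p(a_i)$. By (i),
\[
\rho_i(A_i)=\prod_{j\ne i}g_j(U_j)\qquad\text{almost surely.}
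\]
Let $\overline g_j$ and $\underline g_j>0$ be the essential supremum and infimum of $g_j$. By independence, $\max\rho_i=\prod_{j\ne i}\overline g_j$ and $\min\rho_i=\prod_{j\ne i}\underline g_j$.

Fix $j$ and choose distinct indices $i,i'\ne j$. As $p$ is positive, there is a positive probability that $\rho_i(A_i)$ is maximal and $\rho_{i'}(A_{i'})$ is minimal. On this event, $g_j(U_j)$ almost surely equals both $\overline g_j$ and $\underline g_j$. Thus every $g_j$ is constant and $\delta(\+U)=0$. It follows that $\delta(\+A)=0$, which contradicts $q\ne p$.
\end{proof}

We now pair a log-ratio with a difference of probabilities, as in the usual uniqueness argument for log-linear models with given margins \citep{birch1963}.

\begin{thm}\label{thm:core}
Let $p$ and $q$ be core laws with the same inputs. If $p(\+A)$ and $q(\+A)$ are both $k$-local, then $q(\+A)=p(\+A)$.
\end{thm}
\begin{proof}
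By \eqref{eq:invariant}, the function $k\log\{q(\+a)/p(\+a)\}-\sum_i\log\{q(a_i)/p(a_i)\}$ is constant. Multiply it by $q(\+a)-p(\+a)$ and sum over $\+a$. The result is
\[
k\bigl\{\KL(q(\+A)\Vert p(\+A))+\KL(p(\+A)\Vert q(\+A))\bigr\}
=\sum_i\bigl\{\KL(q(A_i)\Vert p(A_i))+\KL(p(A_i)\Vert q(A_i))\bigr\}.
\]
If $q(\+A)\ne p(\+A)$, this contradicts Lemma~\ref{lem:finner} applied in both directions.
\end{proof}

\subsection{Non-identifiable Model with a Common Confounder}

A common confounder of all $A_i$ can generate any distribution of $\+A$. For $\theta\in\mathbb R^n$, define
\[
p_\theta(\+a)\propto p(\+a)e^{\theta\cdot\+a},\qquad
\Psi_i(\theta;p)=\logit p_\theta(A_i=1)-\logit p(A_i=1)-k\theta_i.
\]
Taking $k$th roots shows that \eqref{eq:invariant} holds exactly when $q(\+A)=p_\theta(\+A)$ for some $\theta$ with $\Psi(\theta;p)=0$. Differentiation gives
\begin{equation}\label{eq:jacobian}
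\frac{\partial\Psi_i}{\partial\theta_i}=1-k,\qquad
\frac{\partial\Psi_i}{\partial\theta_j}=p_\theta(A_j=1\cond A_i=1)-p_\theta(A_j=1\cond A_i=0)\quad(j\ne i).
\end{equation}
Whether $\theta=0$ is the only root now depends on $p$.

\begin{lem}\label{lem:common}
\begin{enumerate}
\item[(a)] Let $p$ and $q$ be core laws with the same inputs. If $\max_{\+a}p(\+a)\le1.2\min_{\+a}p(\+a)$, then $q(\+A)=p(\+A)$.
\item[(b)] There is a nonempty open set of core laws $p$, all with $k$-local $p(\+A)$, and a continuous map $p\mapsto q$ on it, such that $q$ is a core law with the same inputs as $p$ and $q(A_1=1)\ne p(A_1=1)$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) For every $\theta$, the ratio $p_\theta(\+a_{-i}\cond A_i=1)/p_\theta(\+a_{-i}\cond A_i=0)$ lies between $1.2^{-2}$ and $1.2^2$. The off-diagonal derivatives in \eqref{eq:jacobian} are therefore at most $0.44$ in absolute value. Since $\Psi(0;p)=0$, every root satisfies $(k-1)\Vert\theta\Vert_\infty\le0.44k\Vert\theta\Vert_\infty$. As $k\ge2$, this forces $\theta=0$.

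(b) Let $U_1,\dots,U_n$ be independent fair bits, and let $p^\circ$ be the distribution of $\+A$ when $A_i=\prod_{j\ne i}U_j$. Put $m=2^k-1$. In units of $2^{-n}$, the distribution $p^\circ$ has mass $1$ at $(1,\dots,1)$, mass $1$ at each unit vector, and mass $2m-k$ at the origin. For $\theta=(\log\tau,\dots,\log\tau)$, we obtain
\[
e^{\Psi_i(\theta;p^\circ)}=\frac{m(\tau+\tau^{k+1})}{\tau^k(2m-k+k\tau)}
=1+\frac{\varphi(\tau)}{\tau^{k-1}(2m-k+k\tau)},
\]
where
\[
\varphi(\tau)=(m-k)\tau^k-(2m-k)\tau^{k-1}+m.
\]
Here $\varphi(1)=0$, $\varphi'(1)=-(k-2)m-k<0$ and $m>k$. Thus $\varphi$ has a root $\tau^*>1$. By Descartes' rule of signs, this root is simple.

At the corresponding point $\theta^*$, the off-diagonal entries in \eqref{eq:jacobian} have a common value $\beta>-1$. The Jacobian has eigenvalues $1-k-\beta$ and $1-k+k\beta$. The first is negative. The second is the derivative of $\Psi_i$ in the direction $(1,\dots,1)$, which is nonzero because $\tau^*$ is simple. The one-dimensional margins of $p^\circ$ are nondegenerate, so $\Psi$ is smooth near $(\theta^*,p^\circ)$. The implicit function theorem gives a root $\theta(p)$ with $\theta_1(p)>0$ that is continuous in $p(\+A)$ on a neighborhood of $p^\circ$. By Lemma~\ref{lem:interior} in the Appendix, this neighborhood contains a nonempty open set of positive $k$-local distributions.

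Take $p(\+A)$ in this open set and put $\theta=\theta(p)$. Choose positive tables $p(c_{il}\cond a_i)$ so close to the identity matrix that the equations
\[
\sum_c p(C_{il}=c\cond a_i)\,\sigma_{il}(c)=e^{\theta_ia_i},\qquad a_i=0,1,
\]
have unique solutions $\sigma_{il}$ and these are positive. This remains true for all nearby core laws. Define a core law by
\[
q(\+a)=p_\theta(\+a),\qquad q(c_{il}\cond a_i)=p(c_{il}\cond a_i)\,\sigma_{il}(c_{il})\,e^{-\theta_ia_i}.
\]
The equation $\Psi_i=0$ says that $q(a_i)\propto p(a_i)e^{k\theta_ia_i}$. Hence $q(A_1=1)>p(A_1=1)$ and
\[
q(\+a,\+c_{\cdot l})\propto p(\+a,\+c_{\cdot l})\prod_i\sigma_{il}(c_{il}),\qquad
q(a_i,\+c_{i\cdot})\propto p(a_i,\+c_{i\cdot})\prod_l\sigma_{il}(c_{il}).
\]
The inputs therefore agree, and $q$ depends continuously on $p$.
\end{proof}

\section{Colluding Paths and Categorical Variables}\label{sec:paths}

We now build a missing data model around the core. Its observed data law must reveal the inputs \eqref{eq:inputs} without separating the two laws of Lemma~\ref{lem:common}(b), although every subset of the variables is sometimes observed. It must also determine every other parameter once the core law is known.

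List the inputs as $p(\+S_j\cond\+T_j)$ for $j=1,\dots,J$, where $J=2n-1$.

\begin{defin}[The graph $\mathcal A_n$]\label{def:graph}
The missing data ADMG $\mathcal A_n$ has the following vertices and edges.
\begin{enumerate}
\item The core $\+B$ has the edges $A_i\to C_{il}$ and $A_i\leftrightarrow A_{i'}$ for all $i\ne i'$.
\item The keys $\+O=\{O_0,\dots,O_J\}$ have no parents.
\item For $j=1,\dots,J$, the binary probe $D_j$ has parents $\+S_j\cup\{O_0,O_j\}$. The set of probes is $\+D$.
\item Each $V\in\+B\cup\+D$ has a binary twin $V'$ with parents $V$ and $O_0$. We put $V''=V$ and apply the prime to sets elementwise. Let $\+H=\+B\cup\+D\cup\+B'\cup\+D'$ and $\+E=\+H\setminus\+B$.
\item For $j=0,\dots,J$, the record $Y_j$ has parents $\+F_j$, where $\+F_0=\+H$ and $\+F_j=\+T_j\cup\+T_j'\cup\{D_j,D_j'\}$ for $j\ge1$.
\item The keys are fully observed, and the partially observed variables are $\+X=\+H\cup\{Y_0,\dots,Y_J\}$. Every two response indicators are joined by a bidirected edge, and
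\[
\pa(R_V)=\{V'\}\cup\+O\quad(V\in\+H),\qquad\pa(R_{Y_j})=\+F_j\cup(\+O\setminus O_j).
\]
\end{enumerate}
The record $Y_j$ has $2^{|\+F_j|}$ categories. The key $O_0$ has $2^{|\+E|}$ categories, and $O_j$ has $2^{|\+S_j|}$ categories for $j\ge1$.
\end{defin}

The graph has no edge between a variable and its own response indicator, but it has colluding paths such as $V\to R_{V'}\leftrightarrow R_V$. The records are proxies in the sense of \citet{kuroki2014}, and $O_j$ plays the role of a shadow variable for $R_{Y_j}$ \citep{miao2016}.

We single out two hidden variable DAGs with latent projection $\mathcal A_n$.
\begin{itemize}
\item The DAG $\sG_n^-$ has a hidden parent $U_R$ of all response indicators, and hidden variables $U_1,\dots,U_n$, where $U_j$ is a parent of every $A_i$ with $i\ne j$.
\item The DAG $\sG_n^+$ is obtained from $\sG_n^-$ by adding a hidden parent $U_A$ of all of $A_1,\dots,A_n$.
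\end{itemize}
In any DAG $\sG$ with projection $\mathcal A_n$, a hidden variable with two or more children has all of them in $\+A$ or all of them in $\+R$. Merging hidden variables shows that $\sM(\sG)\subseteq\sM(\sG_n^+)$.

\subsection{Response Equations}

The target law of any $p\in\sM(\sG_n^+)$ is the product of $p(\+A)$ and the tables of the other variables. For nonempty $\+W\subseteq\+X$, put
\[
\pi_{\+W}=p(\+R_{\+W}=1\cond\+O,\+X),\qquad
\+L=\+L(\+W)=(\+W\cap\+H)\cup\bigcup_{j:\,Y_j\in\+W}\+F_j.
\]
The functions $\pi_{\+W}$ determine $p(\+R\cond\+O,\+X)$ by inclusion--exclusion. They are conditional versions of the M\"obius parameters of \citet{drton2008}. Since $U_R$ is independent of $(\+O,\+X)$, the function $\pi_{\+W}$ depends only on the parents of $\+R_{\+W}$ in $\mathcal A_n$. Using $\+F_j'=\+F_j$, these are
\begin{equation}\label{eq:parents}
\pa(\+R_{\+W})=\begin{cases}\+F_j\cup(\+O\setminus O_j)&\text{if }\+W=\{Y_j\},\\ \+L'\cup\+O&\text{otherwise.}\end{cases}
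\end{equation}

We use the free entries of $p(\+A)$, of the tables and of the functions $\pi_{\+W}$ as Euclidean \emph{coordinates} for the full law. Open sets and null sets of laws refer to these coordinates. All probabilities in the full law and in the observed data law are polynomials in them.

The observed data law determines $p(\+O)$ and the probabilities $p(\+w,\+R_{\+W}=1\cond\+o)$. Conversely, these determine the observed data law by inclusion--exclusion. The law of total probability gives the \emph{response equations}
\begin{equation}\label{eq:response}
p(\+w,\+R_{\+W}=1\cond\+o)=\sum_{\ell\in\val(\+L)}p(\+w\cond\ell)\sum_{\+z\in\val(\+L')}N^p_{\+L,\+o}(\ell,\+z)\,\pi_{\+W}(\+z,\+o),
\end{equation}
where
\[
N^p_{\+L,\+o}(\ell,\+z)=p(\+L=\ell,\+L'=\+z\cond\+o).
\]
Here $p(\+w\cond\ell)=\prod_{Y_j\in\+W}p(y_j\cond\+f_j)$ if $\+w$ and $\ell$ agree on $\+W\cap\+H$, and it is zero otherwise. The matrix $N^p_{\+L,\+o}$ is square. This is the purpose of the twins: a change in the core law can be absorbed by $\pi_{\+W}$, except possibly when $\+W=\{Y_j\}$ and $\pi_{\+W}$ may not depend on $O_j$.

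\begin{defin}[Rank conditions]
A law $p\in\sM(\sG_n^+)$ satisfies the rank conditions if the following square matrices are invertible:
\begin{enumerate}
\item[(C1)] $[p(y_j\cond\+f_j)]$, for $j=0,\dots,J$;
\item[(C2)] $[p(\+e\cond\+b,\+o)]$, indexed by $o_0$ and $\+e$, for all $\+b,o_1,\dots,o_J$;
\item[(C3)] $[p(D_j=1\cond\+s_j,o_0,o_j)]$, indexed by $o_j$ and $\+s_j$, for all $j\ge1$ and $o_0$;
\item[(C4)] $N^p_{\+L,\+o}$, for all nonempty $\+L\subseteq\+H$ and all $\+o$;
\item[(C5)] $[p(c_{il}\cond a_i)]$, for all $i$ and $l$.
\end{enumerate}
\end{defin}

We need a description of the matrices in (C4). For $V\in\+B\cup\+D$, call the pair $\{V,V'\}$ \emph{complete} if both members belong to $\+L$, and \emph{split} if exactly one does. The entry $N^p_{\+L,\+o}(\ell,\+z)$ is zero unless $\ell$ and $\+z$ agree on the complete pairs. If they agree, they specify a value of $\+L\cup\+L'$, and
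\begin{equation}\label{eq:factor}
N^p_{\+L,\+o}(\ell,\+z)=\prod_{\text{complete}}p(v'\cond v,o_0)\ \times\ p(\+v\cond\+o)\prod_{\text{split}}p(v'\cond v,o_0),
\end{equation}
where $\+v$ is the value of $(\+L\cup\+L')\cap(\+B\cup\+D)$. The first product depends only on the row $\ell$. Thus $N^p_{\+L,\+o}=\Delta\widetilde N^p_{\+L,\+o}$, where $\Delta$ is diagonal and $\widetilde N^p_{\+L,\+o}$ is obtained by omitting that product. If the twins in the split pairs are exact copies and $p(\+v\cond\+o)>0$, then $\widetilde N^p_{\+L,\+o}$ is a fixed permutation matrix multiplied by a positive diagonal matrix.

\begin{lem}\label{lem:generic}
The rank conditions depend only on the target law. For every positive $p(\+A)$, they hold for all choices of the remaining tables outside the zero set of a nonzero polynomial.
\end{lem}
\begin{proof}
Each of the finitely many determinants is a polynomial in the tables. It suffices to find, for each one separately, tables at which it is nonzero, and these tables need not be positive. For (C1), (C3) and (C5), use identity matrices. For (C2), identify $\val(O_0)$ with $\val(\+E)$ and let each member of $\+E$ copy its coordinate of $O_0$. For (C4), use exact copies in the split pairs and positive tables elsewhere, and apply \eqref{eq:factor}.
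\end{proof}

\begin{lem}\label{lem:reveal}
Let $p,q\in\sM(\sG_n^+)$ have the same observed data law, and let $p$ satisfy the rank conditions. Then $p(\+B)$ and $q(\+B)$ have the same inputs. If also $q(\+A)=p(\+A)$, then $q=p$.
\end{lem}
\begin{proof}
Clearly $q(\+O)=p(\+O)$. For $\+W=\+F_j\cup\{Y_j\}$, the right-hand side of \eqref{eq:response} is $p(y_j\cond\+f_j)p(\+f_j\cond\+o)\pi_{\+W}(\+f_j,\+o)$. Normalizing over $y_j$ shows that $p$ and $q$ have the same record tables.

For $\+W=\{Y_j\}$, condition (C1) now gives $p(\+f_j\cond\+o)\pi^p_{\+W}=q(\+f_j\cond\+o)\pi^q_{\+W}$. By \eqref{eq:parents},
\begin{equation}\label{eq:ratio}
\lambda_j=\frac{q(\+f_j\cond\+o)}{p(\+f_j\cond\+o)}\quad\text{does not depend on }o_j.
\end{equation}

Take $j=0$, so that $\+f_0=(\+b,\+e)$. Since $\+B$ is independent of $\+O$ under both laws,
\[
\sum_{\+e}p(\+e\cond\+b,\+o)\left\{\lambda_0-\frac{q(\+b)}{p(\+b)}\right\}=0\qquad\text{for all }o_0.
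\]
By \eqref{eq:ratio} and (C2), the expression in braces vanishes. Hence $q(\+e\cond\+b,\+o)=p(\+e\cond\+b,\+o)$, and the tables of the probes and twins agree.

Next take $j\ge1$ and a value $\+f_j$ with $d_j=1$. The twin tables cancel from $\lambda_j$, which leaves
\[
\sum_{\+s_j}p(D_j=1\cond\+s_j,o_0,o_j)\bigl\{q(\+s_j,\+t_j)-\lambda_j\,p(\+s_j,\+t_j)\bigr\}=0\qquad\text{for all }o_j.
\]
By \eqref{eq:ratio} and (C3), $q(\+s_j,\+t_j)=\lambda_jp(\+s_j,\+t_j)$. As $\lambda_j$ does not involve $\+s_j$, we obtain $q(\+S_j\cond\+T_j)=p(\+S_j\cond\+T_j)$.

Finally, suppose that $q(\+A)=p(\+A)$. Lemma~\ref{lem:invariant} and (C5) give $q(\+B)=p(\+B)$, so the target laws agree. The matrix $[p(\+w\cond\ell)]$ has full column rank. Indeed, inverting the table of each record in $\+W$ turns it into the incidence matrix of the injective map that sends $\ell$ to its restrictions to $\+W\cap\+H$ and to the sets $\+F_j$ with $Y_j\in\+W$. Together with (C4), this shows that \eqref{eq:response} determines every $\pi_{\+W}$. Hence $q=p$.
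\end{proof}

\subsection{Construction of the Missingness Mechanism}

For the converse direction, we solve the response equations for a second mechanism, and then check that a hidden variable can generate it.

\begin{lem}\label{lem:lift}
Let $p\in\sM(\sG_n^+)$, and let $q(\+B)$ be a core law with the same inputs as $p(\+B)$. Extend $q(\+B)$ to a target law using the tables of $p$ outside the core. Suppose that all $N^q_{\+L,\+o}$ are invertible, and define
\[
\Lambda_{\+L,\+o}=(N^q_{\+L,\+o})^{-1}N^p_{\+L,\+o},\qquad
\pi^q_{\+W}(\cdot,\+o)=\Lambda_{\+L,\+o}\,\pi^p_{\+W}(\cdot,\+o).
\]
Then $\pi^q_{\+W}$ depends only on $\pa(\+R_{\+W})$, and the right-hand sides of \eqref{eq:response} agree for $p$ and $q$.
\end{lem}
\begin{proof}
The second claim holds because $N^q_{\+L,\+o}\pi^q_{\+W}=N^p_{\+L,\+o}\pi^p_{\+W}$ and the record tables agree. By \eqref{eq:parents}, the first claim needs checking only for $\+W=\{Y_j\}$. In this case $\Lambda_{\+L,\+o}$ is diagonal with entries $p(\+f_j\cond\+o)/q(\+f_j\cond\+o)$. For $j=0$, this ratio is $p(\+b)/q(\+b)$. For $j\ge1$, it is $p(\+t_j)/q(\+t_j)$, because $q(\+s_j\cond\+t_j)=p(\+s_j\cond\+t_j)$. Neither ratio depends on $\+o$.
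\end{proof}

\begin{lem}\label{lem:realize}
There is an open set $\Pi$ of families $(\pi_{\+W})$, where each $\pi_{\+W}$ is a function of $\pa(\+R_{\+W})$, with the following properties.
\begin{enumerate}
\item[(a)] Every member of $\Pi$ defines a positive missingness mechanism that can be generated with the hidden variable $U_R$.
\item[(b)] For any positive functions $\eta_{\+W}$ of $\pa(\+R_{\+W})$, the family $(\varepsilon^{|\+W|}\eta_{\+W})$ lies in $\Pi$ for all sufficiently small $\varepsilon>0$.
\end{enumerate}
\end{lem}
\begin{proof}
For each nonempty $\+W\subseteq\+X$ and each $\+u\in\val(\pa(\+R_{\+W}))$, let $U_R$ take the value $(\+W,\+u)$ with probability $\omega_{\+W}(\+u)$. Given this value, set $R_V=1$ exactly when $V\in\+W$ and the parents of $R_V$ take the values prescribed by $\+u$. With the remaining probability, set all response indicators to zero. Then
\[
\pi_{\+W}(\+u)=\sum_{\widetilde{\+W}\supseteq\+W}\ \sum_{\tilde{\+u}\text{ extending }\+u}\omega_{\widetilde{\+W}}(\tilde{\+u}).
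\]
This linear map is triangular with unit diagonal, so it is invertible. Let $\Pi$ be the image of the open set where all weights are positive and their sum is less than one. For any value of $(\+O,\+X)$, every response pattern is produced by some value of $U_R$, which proves (a). For the family in (b), back-substitution gives $\omega_{\+W}=\varepsilon^{|\+W|}\{\eta_{\+W}+O(\varepsilon)\}$, which proves (b).
\end{proof}

\subsection{Identification of the Full Law}

\begin{thm}\label{thm:main}
Let $n\ge3$, and let the numbers of categories be those of Definition~\ref{def:graph}.
\begin{enumerate}
\item[(a)] Let $\sG$ be a hidden variable DAG with latent projection $\mathcal A_n$ in which no hidden variable is a parent of all of $A_1,\dots,A_n$. Then every $p\in\sM(\sG)$ that satisfies the rank conditions is identifiable in $\sG$.
\item[(b)] There is a nonempty open set $\mathcal N\subseteq\sM(\sG_n^-)$ of laws satisfying the rank conditions that are identifiable in $\sG_n^-$ but not in $\sG_n^+$. For each $p\in\mathcal N$, some $q\in\sM(\sG_n^+)$ has the same observed data law and $q(A_1=1)\ne p(A_1=1)$.
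\item[(c)] The set of laws that are identifiable in $\sG_n^+$ also has nonempty interior.
\end{enumerate}
\end{thm}
\begin{proof}
(a) Assign each hidden variable with a child in $\+A$ to an index $i$ such that $A_i$ is not its child, and let $U_i$ collect the variables assigned to $i$. This shows that the margin on $\+A$ of every member of $\sM(\sG)$ is $k$-local. Let $q\in\sM(\sG)$ have the same observed data law as $p$. The inputs agree by Lemma~\ref{lem:reveal}, so Theorem~\ref{thm:core} gives $q(\+A)=p(\+A)$. The second part of Lemma~\ref{lem:reveal} gives $q=p$.

(b) Take $p(\+B)$ in the open set of Lemma~\ref{lem:common}(b), and let $q(\+B)$ be the associated core law. Give both laws the same positive tables for the keys, probes, twins and records. The diagonal factor $\Delta$ arising from \eqref{eq:factor} is then common to $p$ and $q$, so
\[
\Lambda_{\+L,\+o}=(\widetilde N^q_{\+L,\+o})^{-1}\widetilde N^p_{\+L,\+o}
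\]
whenever the inverse exists. As the twins approach exact copies, the inverse exists and $\Lambda_{\+L,\+o}$ tends to a positive diagonal matrix. We may therefore fix positive twin tables for which every $N^q_{\+L,\+o}$ is invertible and every vector $\Lambda_{\+L,\+o}\+1$ is positive, where $\+1$ is the vector of ones.

Put $\pi^p_{\+W}=\varepsilon^{|\+W|}$. Lemma~\ref{lem:lift} then gives $\pi^q_{\+W}(\cdot,\+o)=\varepsilon^{|\+W|}\Lambda_{\+L,\+o}\+1$. By Lemma~\ref{lem:realize}, both families lie in $\Pi$ for small $\varepsilon$. Now $p\in\sM(\sG_n^-)$ because $p(\+A)$ is $k$-local, and $q\in\sM(\sG_n^+)$ because $U_A$ can generate $q(\+A)$. Their observed data laws agree by Lemma~\ref{lem:lift}.

The construction of $q$ from $p$ is continuous in all coordinates of $p$. It requires only that $p(\+B)$ lies in the open set of Lemma~\ref{lem:common}(b), that the tables are positive, that the matrices $N^q_{\+L,\+o}$ are invertible, and that $\pi^p,\pi^q\in\Pi$. These conditions hold on an open neighborhood of the chosen $p$. Let $\mathcal N$ be the part of this neighborhood where the rank conditions hold. It is open and nonempty by Lemma~\ref{lem:generic}, and its members are identifiable in $\sG_n^-$ by (a).

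(c) Consider the laws that satisfy the rank conditions and have $\pi\in\Pi$ and $\max p(\+a)<1.2\min p(\+a)$. They form a nonempty open subset of $\sM(\sG_n^+)$. They are identifiable by Lemmas~\ref{lem:reveal} and \ref{lem:common}(a).
\end{proof}

By Lemma~\ref{lem:generic}, the full law is thus generically identifiable in $\sG_n^-$: the model has nonempty interior, and its non-identifiable laws lie in a null set. This fails in $\sG_n^+$. Part (a) also covers the common reading of an ADMG in which each bidirected edge stands for a separate confounder.

We can now return to the three features listed in the Introduction.

\begin{cor}\label{cor:limits}
Let $n\ge3$.
\begin{enumerate}
\item[(a)] No condition that depends only on the latent projection, the numbers of categories and the law $p$ is necessary and sufficient for the identifiability of $p$ in both $\sG_n^-$ and $\sG_n^+$. This remains true if the condition may also use the list of all sets of fewer than $n$ vertices that have a common hidden parent.
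\item[(b)] No finite Boolean combination of polynomial equations in the probabilities of the full law characterizes the identifiable laws in $\sG_n^+$, even up to a null set.
\item[(c)] There is no nonempty open subset of $\sM(\sG_n^-)$ on which $p(A_1=1)$ equals a rational function of the observed data law.
\end{enumerate}
\end{cor}
\begin{proof}
(a) For $p\in\mathcal N$, the condition receives the same information for both DAGs, but the correct answers differ.

(b) A polynomial in the coordinates vanishes either identically or on a null set. A finite Boolean combination of polynomial equations is therefore true almost everywhere or false almost everywhere. Theorem~\ref{thm:main}(b) and (c) exclude both possibilities.

(c) Suppose that $p(A_1=1)=G_1/G_2$ on a nonempty open set, where $G_1$ and $G_2$ are polynomials in the observed probabilities. Then $G_2\,p(A_1=1)-G_1$ vanishes identically as a polynomial in the coordinates, whereas $G_2$ does not. Choose $p\in\mathcal N$ with $G_2\ne0$. The law $q$ of Theorem~\ref{thm:main}(b) has the same values of $G_1$ and $G_2$. Hence $q(A_1=1)=p(A_1=1)$, a contradiction.
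\end{proof}

Part (b) covers conditional independence statements and rank conditions on matrices whose entries are rational in the probabilities, such as colluder matrices. Part (c) covers functionals built from finitely many sums, products, ratios and matrix inverses, and hence those that combine the odds ratio parameterization with solutions of linear equations.

\section{Example}\label{sec:example}

For $n=3$, the variables $A_1,A_2,A_3$ have three pairwise confounders in $\sG_3^-$. The polynomial in the proof of Lemma~\ref{lem:common} is $\varphi(\tau)=\tau^2-4\tau+3$, so $\tau^*=3$. Table~\ref{tab:example} shows $p^\circ$ and the second solution $q^\circ=p^\circ_{\theta^*}$. The last two columns differ by the constant factor $27/25$, as required by \eqref{eq:invariant}.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
$\+a$ & $p^\circ(\+a)$ & $q^\circ(\+a)$ & $p^\circ(\+a)^2/\prod_ip^\circ(a_i)$ & $q^\circ(\+a)^2/\prod_iq^\circ(a_i)$\\
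\midrule
$000$ & $1/2$ & $1/10$ & $16/27$ & $16/25$\\
$100,\ 010,\ 001$ & $1/8$ & $3/40$ & $1/9$ & $3/25$\\
$110,\ 101,\ 011$ & $0$ & $0$ & $0$ & $0$\\
$111$ & $1/8$ & $27/40$ & $1$ & $27/25$\\
\bottomrule
\end{tabular}
\caption{The two limiting distributions for $n=3$. The margins on $\+A$ of the laws in Theorem~\ref{thm:main}(b) are positive perturbations of these.}
\label{tab:example}
\end{table}

Here $p^\circ(A_1=1)=1/4$ and $q^\circ(A_1=1)=3/4$. The perturbations can be arbitrarily small. Thus there are observed data laws for which $\sG_3^-$ identifies a prevalence close to $25\%$, while $\sG_3^+$ is equally compatible with one close to $75\%$.

The second solution is excluded in $\sG_3^-$ by an inequality. With pairwise confounders, Finner's inequality gives $q(\+a)^2\le q(a_1)q(a_2)q(a_3)$ \citep{finner1992,renou2019}. The entry $27/25$ in the table violates this bound.

\section{Conclusion}\label{sec:conclusion}

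Once rank conditions on categorical variables are used to overcome colluding paths, identifiability can depend on information that the latent projection discards. Our two models are both full-dimensional in the same coordinates, and the same polynomial map gives their observed data laws. Neither parameter counting nor the generic rank of the Jacobian can tell them apart. They differ in whether a second solution of the identifying equations belongs to the model.

This limits extensions of the results of \citet{tikka2024} under both readings of an ADMG. If the ADMG summarizes a particular hidden variable DAG, a complete criterion needs more of that DAG, for example its marginalized DAG in the sense of \citet{evans2016}. If the ADMG stands for all DAGs with that projection, then the model of $\mathcal A_n$ is $\sM(\sG_n^+)$, and a complete criterion needs more than rank conditions and independence statements. Sufficient rank conditions for ADMGs, and complete criteria for restricted classes of them, remain possible.

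We have not tried to minimize the construction. The graph $\mathcal A_3$ has 34 partially observed and 6 fully observed variables, and its largest record has $2^{28}$ categories. We do not know whether generic identifiability of the full law can depend on the hidden structure in this way when all variables are binary.

\appendix

\section{Details of the Model without a Common Confounder}

The full dimension of the set of $k$-local distributions is a special case of the results of \citet{evans2018}. We give a direct proof, also by perturbing the uniform distribution, in the form needed for Lemma~\ref{lem:common}.

\begin{lem}\label{lem:interior}
Every neighborhood of $p^\circ$ in the probability simplex contains a nonempty open set of positive $k$-local distributions.
\end{lem}
\begin{proof}
For each nonempty $I\subseteq\{1,\dots,n\}$, choose a path with vertex set $I$ and put a fair random sign on each edge, with all signs independent. Since $n\ge3$, the sign of an edge can be included in a variable $U_j$ such that $j$ is not an endpoint of the edge. For $i\in I$, let $\chi_{I,i}$ be the product of the signs on the edges of this path at $i$, an empty product being $1$. Then $\chi_{I,i}$ is a function of $\+U_{-i}$. For $I_0\subseteq I$, the mean of $\prod_{i\in I_0}\chi_{I,i}$ is $1$ if $I_0$ is empty or equal to $I$, and $0$ otherwise.

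Given the signs, draw the $A_i$ independently so that $2A_i-1$ has conditional mean $\sum_{I\ni i}\alpha_{I,i}\chi_{I,i}$, where the $\alpha_{I,i}$ are small real numbers. Put $\kappa_I=\prod_{i\in I}\alpha_{I,i}$. For every nonempty $K\subseteq\{1,\dots,n\}$, expanding the product gives
\[
\mathbb E\prod_{i\in K}(2A_i-1)=\sum_{\text{partitions }\mathcal P\text{ of }K}\ \prod_{I\in\mathcal P}\kappa_I.
\]
The vector $(\kappa_I)$ ranges over a neighborhood of zero, and its map to these moments has the identity as its derivative at zero. The moments are linear coordinates for the distribution of $\+A$. Hence all distributions near the uniform one are $k$-local, with hidden state spaces of a fixed finite size.

Fix finite hidden state spaces large enough for this construction and for $p^\circ$. The distribution of $\+A$ is a polynomial function of the tables of the $U_j$ and the $A_i$, which range over a product of simplices. The image has nonempty interior. By Sard's theorem, some Jacobian minor of order $2^n-1$ is therefore a nonzero polynomial. Arbitrarily close to the tables that generate $p^\circ$, there are positive tables at which this minor is nonzero. The map is open near such tables, which proves the claim.
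\end{proof}

\end{document}
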